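\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cas}{\operatorname{cas}}

\begin{document}
\title{Lean Auxiliaries, True Objective: Phase Dropout for\\ Split Federated Learning with Analytic Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Split Federated Learning (SFL), auxiliary networks free the clients from waiting for server gradients, and zeroth-order (ZO) updates free them from backpropagation. The clients then descend an auxiliary loss, which is not the loss of the deployed model. We show that, for analytic and stable server-side models, this mismatch can be made exponentially small in the size of the auxiliary network. The tool is \emph{phase dropout}: delete most units of the server and multiply each survivor by a random \emph{complex} number. If the units and the loss are entire functions, the thinned network has an exactly unbiased loss and gradient, at every depth and every positive keep probability. For a server of depth $D$ and activation dimension $q$ that is only analytic near its activations, $\mathcal O(\Gamma^2\log(qD/\varepsilon))$ units give the client a gradient with bias $\mathcal O(\varepsilon)$. Here $\Gamma$ measures the total strength of the units and the amplification of perturbations. Ordinary dropout can need order $1/\varepsilon$ units. For smooth objectives, the resulting algorithm, with one forward-only client update per round, reaches an $\varepsilon$-stationary point of the end-to-end loss at the rate $\mathcal O(1/\sqrt T)$. It needs no drift or learnability assumption, and one variant uploads no smashed data. Finally, for gradient estimates of bounded variance, we prove two worst-case lower bounds: $\Omega(\Gamma^2\log(1/\varepsilon))$ units for every auxiliary network built by reading server units, and $\Omega(\Gamma^2q)$ bits for an auxiliary network of any design.
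\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{plit} Federated Learning (SFL) \cite{thapa} allows small devices to take part in training a model that none of them can hold. Each client runs the first layers on its private data, and a server runs the rest. In the basic protocol, every client update waits for a gradient from the server.

Auxiliary networks remove this wait \cite{han,mu,nair}. The client attaches a small head to its layers and trains against the loss of that head. Kou, Chen, Yang and Shen \cite{heron} went further with HERON-SFL, whose clients use zeroth-order (ZO) updates and cache no activations, while the server keeps first-order (FO) updates. For language models they build the head from copies of a few server blocks, and they observe that very small heads work well. Their theory does not account for this observation. It treats the client's estimate of the \emph{auxiliary} gradient as an estimate of the \emph{end-to-end} gradient, and it assumes that the distribution of the client's output has bounded drift. In general, the two gradients can point in different directions.

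The obvious repair is to sample the head at random from the whole server, as dropout does. This is unbiased for a linear network. Every nonlinearity, however, turns sampling variance into bias, which no number of clients or rounds averages away. We therefore ask: \textit{how small can an auxiliary network be if forward-only clients are to optimize the true end-to-end objective through it?}

We determine the answer for analytic, stable servers. The obstacle is that a real random multiplier $W$ cannot satisfy both $\E W=1$ and $\E W^2=1$ unless it is constant. A complex one can. In fact, there is a bounded complex multiplier that vanishes with any prescribed probability below one and satisfies $\E W^j=1$ for \emph{all} $j$. In expectation, no entire function can tell it from the constant $1$. Our contributions are as follows.
\begin{itemize}
\item We introduce \emph{phase dropout}. For networks made of entire functions, one pass through one sparse random subnetwork gives an exactly unbiased estimate of the full network's loss, and its gradient is unbiased too (Theorem~\ref{thm:exact}). If the network is only locally analytic, and is stable with parameter $\Gamma$, then $\mathcal O(\Gamma^2\log(qD/\delta))$ units reproduce an unbiased estimator of bounded variance, except with probability $\delta$ (Theorem~\ref{thm:size}). The number of server units does not otherwise enter.
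\item We propose PHASE-SFL, which uses this subnetwork as the auxiliary network. For such servers and a smooth objective, it reaches approximate stationary points of the end-to-end loss at the rate $\mathcal O(1/\sqrt T)$, for arbitrarily heterogeneous data (Theorem~\ref{thm:conv}). The ZO slowdown is the effective rank. The theorem covers one update per round and the limit of vanishing perturbation size.
\item We prove that this auxiliary size is optimal in the worst case, among estimators of bounded variance. The order $\Gamma^2\log(1/\varepsilon)$ is necessary for every method that reads a limited number of server units. Arbitrary distillation of the server saves at most logarithmic factors (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Related Works}
\subsection{Split Federated Learning}
Auxiliary-network SFL \cite{han,mu,heron} inherits its drift assumption from decoupled greedy learning \cite{belilovsky}. It is well documented that local losses may discard information needed by later layers \cite{wang}, and Bae and Ahn \cite{bae} stress this as a basic defect of the auxiliary approach. FSL-SAGE \cite{nair} has the server periodically fit the auxiliary model to its own gradients. Its guarantee assumes that the auxiliary model can learn those gradients to a given accuracy. We prove an accuracy of this kind, in expectation, from properties of the server, and we determine the size that it requires.

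Random subnetworks go back to dropout \cite{dropout} and stochastic depth \cite{depth}. Thinned models serve as emulators in offsite-tuning \cite{offsite} and as client models in federated dropout \cite{caldas}. Training on subnetworks is in general biased, and the bias leaves an error floor \cite{shulgin}. Sampling units in proportion to their strength is Maurey's method \cite{pisier}.

\subsection{Zeroth-Order Optimization for Distributed Learning}
Rates governed by an effective rank appear in \cite{mezo,dpzero}, and under a pointwise curvature condition in \cite{akiyama}. HOSL \cite{hosl} and HO-SFL \cite{hosfl} combine ZO clients with an FO server, but the server takes part in each client update. The descent argument that we use is standard. What is new is the estimator to which it is applied.

\subsection{Bias Removal}
Randomized multilevel estimators \cite{rhee} remove bias at finite expected cost, but they occasionally call a model too large for a fixed memory. Bootstrap chains reduce the bias of smooth functionals by combining several evaluations with signs \cite{koltchinskii}. The closest results that we know concern quantum simulation, where the dynamics are linear. There, randomly sampled circuits can avoid discretization error \cite{granet}, and extrapolation gives depth logarithmic in the accuracy \cite{watson}.

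Complex arguments have been used to cancel Gaussian measurement noise \cite{stefanski} and to obtain exact derivatives \cite{lyness,laborieux}. Our multiplier is a representing measure of a classical kind in function theory \cite{gamelin}, and the martingales in our proof are relatives of Hardy martingales \cite{garling}. We are not aware of an earlier use of such a measure to sparsify a nonlinear network.

\section{Preliminaries}
\subsection{SFL with Auxiliary Network}
There are $N$ clients with data distributions $\mathcal D_1,\dots,\mathcal D_N$. On a sample $\xi$, the client-side model produces the smashed data $z_0=\phi(\theta_0;\xi)\in\R^q$. The server-side model has $D$ layers and $K$ \emph{units}, numbered in the order of their layers. A unit may be a neuron, an attention head or a whole residual block. Unit $k$ lies in layer $l(k)$ and has real parameters $\theta_k$. The model and its loss are
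\begin{equation}\label{eq:server}
z_l=s_lz_{l-1}+\sum_{k:\,l(k)=l}v_k(z_{l-1};\theta_k),\qquad F(\theta;\xi)=\ell(z_D;\xi),
\end{equation}
where $s_l=1$ for a residual layer and $s_l=0$ for a plain one. The objective is the end-to-end loss
\[
f(\theta)=\frac1N\sum_{i=1}^N\E_{\xi\sim\mathcal D_i}F(\theta;\xi),\qquad \theta=(\theta_0,\theta_1,\dots,\theta_K).
\]

We regard $v_k$ and $\ell$ as measurable functions of a complex input $z\in\C^q$ that are real on real inputs. Given multipliers $w\in\C^K$, the \emph{auxiliary network} and its loss are
\begin{equation}\label{eq:aux}
y_0=z_0,\qquad y_l=s_ly_{l-1}+\sum_{k:\,l(k)=l}w_k\,v_k(y_{l-1};\theta_k),\qquad A_w(\theta;\xi)=\re\,\ell(y_D;\xi).
\end{equation}
Only the units with $w_k\ne0$ are stored or evaluated. All parameters remain real, and the deployed model is \eqref{eq:server}. Norms are Euclidean for vectors and operator norms for matrices.

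\subsection{Zeroth-Order Gradient Estimator}
For a standard Gaussian direction $u$, the client uses the clipped two-point estimator $cu$, where
\begin{equation}\label{eq:zo}
c=\operatorname{clip}_{[-\lambda,\lambda]}\Big(\lim_{\mu\to0}\frac{A_w(\theta+\mu u;\xi)-A_w(\theta;\xi)}{\mu}\Big),
\end{equation}
and $c=0$ if the limit does not exist. We work in this limit throughout. Forward-mode differentiation computes it exactly, without caching activations \cite{baydin}.

\section{Proposed Algorithm: PHASE-SFL}
\begin{definition}[Phase Dropout]\label{def:phase}
Let $0<p<1$ and $R=2/p-1$. The \emph{phase multiplier with keep probability $p$} is $W=0$ with probability $1-p$. Otherwise it is $W=Re^{\ii\varphi}$, where $\varphi\in[-\pi,\pi)$ has density
\begin{equation}\label{eq:density}
\frac1{2\pi}\cdot\frac{R(R-1)(1+\cos\varphi)}{R^2-2R\cos\varphi+1}.
\end{equation}
For $p=1$ we set $W=R=1$.
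\end{definition}
Ordinary dropout multiplies a surviving unit by $1/p$. For small $p$, phase dropout uses about twice that amplitude, with a phase of density about $(1+\cos\varphi)/2\pi$.

Let $\alpha_k>0$ bound the output of unit $k$ (Assumption~\ref{as:analytic}), let $\Lambda=\sum_k\alpha_k$, and fix a budget $n$. We use the keep probabilities
\begin{equation}\label{eq:keep}
p_k=\min\{1,\,n\alpha_k/\Lambda\}\quad(1\le k\le K),\qquad p_0=1.
\end{equation}
Let $\mathcal Z$ be the set of parameter blocks that are trained by ZO. The algorithm has a \emph{hybrid mode}, with $\mathcal Z=\{0\}$, and a \emph{client-only mode}, with $\mathcal Z=\{0,\dots,K\}$. Round $t$ has four stages.

\textbf{1. Auxiliary Sampling.} For each client, the Fed-Server draws independent phase multipliers $W=(W_1,\dots,W_K)$ with keep probabilities \eqref{eq:keep}. It sends $\theta_0^t$ and the surviving units with their multipliers. If more than $2n$ units survive, it sends none of them, and that client uses $c=0$ in this round.

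\textbf{2. Local Probing.} Client $i$ makes $h$ independent probes \eqref{eq:zo} at $\theta^t$, all with the same auxiliary network. Each probe uses a fresh sample. Its direction $u$ is standard Gaussian on the blocks in $\mathcal Z$ that the client holds, and zero elsewhere. Let $\hat g_i$ be the average of the $h$ vectors $cu$.

\textbf{3. Server Gradient.} In hybrid mode, client $i$ also uploads the smashed data and label of one fresh sample. The Main-Server backpropagates through \eqref{eq:server} and obtains the gradient $\hat g_i^{\,s}$ in the blocks $1,\dots,K$. In client-only mode this stage is omitted, and $\hat g_i^{\,s}=0$.

\textbf{4. Aggregation.} The parameters become $\theta^{t+1}=\theta^t-\frac\eta N\sum_{i=1}^N(\hat g_i+\hat g_i^{\,s})$.

As in HERON-SFL, a client receives one model broadcast per round and never receives a gradient. There are two further differences. The $h$ probes are accumulated instead of being applied one after another. Also, the auxiliary network is cut from the current server-side weights. In hybrid mode these come from the Main-Server. In client-only mode there is no Main-Server, and the Fed-Server stores the weights without ever running them.

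\section{Theoretical Analysis}
\subsection{Convergence Analysis}
We begin with the property that motivates Definition~\ref{def:phase}. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[\textbf{Exactness of phase dropout}]\label{thm:exact}
Let $0<p\le1$.
\begin{enumerate}
\item[(a)] The phase multiplier satisfies $\E\psi(W)=\psi(1)$ for every $\psi$ holomorphic near the disc $|w|\le R$.
\item[(b)] Suppose that $\phi$ and the $v_k$ are continuously differentiable, and that $v_k$, $\partial v_k/\partial\theta_k$ and $\ell$ are entire in $z$. For independent phase multipliers with arbitrary positive keep probabilities,
\[
\E A_W(\theta;\xi)=F(\theta;\xi),\qquad \E\nabla_\theta A_W(\theta;\xi)=\nabla_\theta F(\theta;\xi).
\]
\item[(c)] Every bounded complex random variable $W'$ with $\PP(W'\neq0)=p$ and $\E(W')^j=1$ for all $j\ge1$ satisfies $\operatorname{ess\,sup}|W'|\ge2/p-1$. If $W'$ is real, then $W'=1$ almost surely.
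\end{enumerate}
\end{theorem}

Part (b) covers, for example, GELU, sine and polynomial activations with the square loss. It says nothing about variance, and it excludes functions with complex singularities, such as $\tanh$ and softmax. The next two assumptions address both points. For given $\theta$ and $\xi$, let $B_l(s)=\{y\in\C^q:\|y-z_l\|<s\}$, and let $\Phi_{a,b}$ be the composition of the layers $a+1,\dots,b$ of \eqref{eq:server}.

\begin{assumption}[\textbf{Local analyticity}]\label{as:analytic}
There is $\rho>0$ such that, for $z\in B_{l(k)-1}(\rho)$, the map $v_k$ is continuously differentiable near $(z,\theta_k)$, both $v_k$ and $\partial v_k/\partial\theta_k$ are holomorphic in $z$, and
\[
\|v_k\|\le\alpha_k,\qquad\|\partial v_k/\partial\theta_k\|\le\beta_k.
\]
The loss $\ell$ is holomorphic on $B_D(\rho)$ with $\|\nabla\ell\|\le G_\ell$. The client-side model is continuously differentiable with $\|\partial\phi/\partial\theta_0\|\le\beta_0$.
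\end{assumption}

\begin{assumption}[\textbf{Stability}]\label{as:stable}
There is $J\ge1$ such that $\Phi_{a,b}$ maps $B_a(\rho/J)$ into $B_b(\rho)$ for all $0\le a\le b\le D$.
\end{assumption}

We write
\begin{equation}\label{eq:gamma}
\Gamma=\max\{1,\,J^2\Lambda/\rho\},\qquad G=8JG_\ell .
\end{equation}

\begin{remark}
Assumption~\ref{as:stable} says that perturbations of the activations do not explode. Both assumptions concern the full model alone. They ask for no similarity between units or between neighboring layers, and the client-side model need not be analytic. Appendix~\ref{app:example} verifies them, with an absolute constant $\Gamma$, for a family of residual networks of arbitrary depth and width.
\end{remark}

\begin{theorem}[\textbf{Logarithmic auxiliary size}]\label{thm:size}
Suppose that Assumptions~\ref{as:analytic} and~\ref{as:stable} hold at $(\theta,\xi)$. Let $0<\delta<1$, and draw $W$ with the keep probabilities \eqref{eq:keep}, where
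\begin{equation}\label{eq:n}
n\ge3\cdot10^4\,\Gamma^2\log(5qD^2/\delta).
\end{equation}
Then there are functions $A^*$ and $g^*=(g_0^*,\dots,g_K^*)$ of $W$ such that
\begin{equation}\label{eq:ideal}
\E A^*=F(\theta;\xi),\quad \E g^*=\nabla_\theta F(\theta;\xi),\quad \|g_0^*\|\le G\beta_0,\quad \E\|g_k^*\|^2\le G^2\beta_k^2/p_k .
\end{equation}
Moreover, with probability at least $1-\delta$, at most $2n$ units survive, $A_W=A^*$, and $\nabla_\theta A_W=g^*$.
\end{theorem}

\begin{remark}\label{rem:bias}
Project the auxiliary gradient in $\theta_0$ onto the ball of radius $G\beta_0$, and use zero if it is undefined or more than $2n$ units survive. By Theorem~\ref{thm:size}, the result has bias at most $2G\beta_0\delta$, which is exponentially small in $n/\Gamma^2$. For comparison, take $K$ constant scalar units $v_k=\Lambda/K$ and $\ell(z)=z^3/3$. Ordinary dropout with $n$ expected survivors has gradient bias exactly $\Lambda^2(1/n-1/K)$ at the cut.
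\end{remark}

For the optimization result we use a global form of the effective rank condition of \cite{mezo,dpzero,heron}.

\begin{assumption}[\textbf{Smoothness and effective rank}]\label{as:rank}
We have $f(\theta^0)-\inf f\le\Delta$. There is a matrix $0\preceq H\preceq LI$ such that
\[
f(\theta+x)\le f(\theta)+\langle\nabla f(\theta),x\rangle+\tfrac12x^\top Hx\qquad\text{for all }\theta,x.
\]
The principal submatrix of $H$ on the blocks in $\mathcal Z$ has trace at most $\kappa L$, where $\kappa\ge1$.
\end{assumption}
Every $L$-smooth $f$ that is bounded below satisfies this, with $\kappa$ equal to the number of parameters trained by ZO.

\begin{theorem}[\textbf{End-to-end convergence of PHASE-SFL}]\label{thm:conv}
Suppose that Assumptions~\ref{as:analytic} and~\ref{as:stable} hold for all $(\theta,\xi)$ with the same constants, and that Assumption~\ref{as:rank} and \eqref{eq:n} hold. Put
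\[
G_z^2=G^2\sum_{k\in\mathcal Z}\frac{\beta_k^2}{p_k},\qquad G_s^2=G^2\sum_{k\notin\mathcal Z}\beta_k^2,\qquad \sigma^2=\Big(2+\frac{4\kappa}h\Big)G_z^2+G_s^2 .
\]
Choose $\lambda=G_z/\sqrt\delta$ and $\eta=\min\{1/L,\sqrt{2\Delta N/(L\sigma^2T)}\}$. Then, in either mode,
\begin{equation}\label{eq:rate}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla f(\theta^t)\|^2\le\sqrt{\frac{8L\Delta\sigma^2}{NT}}+\frac{2L\Delta}T+9G_z^2\delta .
\end{equation}
\end{theorem}

\begin{remark}
The left side is the gradient of the deployed model's loss in all of its parameters. Taking $\delta=1/T$ with $T\ge2$ leaves no error floor, and requires $\mathcal O(\Gamma^2\log(qDT))$ auxiliary units. The leading term has linear speedup in $N$. It depends on the parameter dimension only through $\kappa$ and the gradient bounds, and $h\ge\kappa$ probes per round absorb the factor $\kappa$. Client-only mode pays the factors $1/p_k$, because unit $k$ reaches a given client in only a fraction $p_k$ of the rounds. Avoiding these factors is what the Main-Server contributes.
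\end{remark}

\subsection{Optimality of the Auxiliary Size}
We consider two kinds of competitor. The first builds its estimate by reading a limited number of server units, which covers prefixes, layer dropping and extrapolation over several subnetworks. The second may process the whole server in any way, as distillation does, and is charged only for the size of the result.

\begin{theorem}[\textbf{Lower bounds on the auxiliary size}]\label{thm:lower}
Let $V\ge1$. Each family below satisfies Assumptions~\ref{as:analytic} and~\ref{as:stable} at the parameters and samples considered, with $D=G_\ell=\beta_0=1$.
\begin{enumerate}
\item[(a)] For all $\Gamma\ge1$ and $0<\varepsilon<1$, there is a family of servers with this value of $\Gamma$ and with $q=J=1$ for which the following holds. Suppose that a randomized procedure adaptively reads the parameters of at most $n$ units and outputs $X$. If $|\E X-\nabla_{\theta_0}F|\le\varepsilon$ and $\E X^2\le V$ for every server in the family, then
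\[
n\ge\frac{\Gamma^2}{221}\Big(\log\frac1{\varepsilon\sqrt V}-24\Big).
\]
\item[(b)] For all $K\ge1$ and $q\ge3$, there is a family of servers with $\Gamma=18\sqrt K$, $J=3$ and $q-2$ parameters per unit, together with $K$ samples, for which the following holds. Suppose that the server sends one of $2^B$ messages, chosen from all its parameters and shared randomness. From the message, the randomness and a sample $\xi$, the client computes $X_\xi$. If $\|\E X_\xi-\nabla_{\theta_0}F(\theta;\xi)\|\le1/2$ and $\E\|X_\xi\|^2\le V$ for every server and sample, then
\[
B+1\ge\frac{\Gamma^2(q-2)}{3888\,V}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
On the family in (a), Remark~\ref{rem:bias} gives $V=64$ with $\mathcal O(\Gamma^2\log(1/\varepsilon))$ units. The optimal order is thus $\Theta(\Gamma^2\log(1/\varepsilon))$ for small $\varepsilon$, and allowing $V=1/\varepsilon$ does not change it. On the family in (b), phase dropout sends $\mathcal O(\Gamma^2q\log(q/\varepsilon))$ numbers, which matches the bound up to that logarithm and the word length.

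The logarithmic size fails for general smooth losses. With $\ell(z)=\max\{z,0\}^2/2$, the proof of (a) produces a polynomial of degree $n$ within $2\varepsilon$ of $\Lambda\max\{m,0\}$ on $[-1,1]$. Bernstein's theorem \cite{bernstein}, that the best degree-$n$ approximation of $|m|$ there has error of order $1/n$, then forces $n=\Omega(\Lambda/\varepsilon)$ for small $\varepsilon$.
\end{remark}

\subsection{Client-side Resource Cost Analysis}
Table~\ref{tab:cost} compares the protocols. Here $|\theta_a|$ is the size of the auxiliary network, which for PHASE-SFL is at most $2n$ units with their multipliers. A probe passes through the client-side model and these units only. Complex arithmetic doubles the width of the running activation, and it doubles the cost of applying a real weight matrix. No activation is cached. The construction saves memory when $\Gamma^2\log(qD/\delta)$ is much smaller than $K$. We have not optimized the constant in \eqref{eq:n}, and it is far too large to guide a practical choice of $n$.

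\begin{table}[h]
\centering
\caption{Client-Side Communication per Round and Training Objective.}\label{tab:cost}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c|c}
\hline
\textbf{Method}&\textbf{Smashed data}&\textbf{Gradient download}&\textbf{Model traffic}&\textbf{Client objective}\\\hline
SFL \cite{thapa}&yes&yes&$2|\theta_0|$&end-to-end\\
HERON-SFL \cite{heron}&yes&no&$2|\theta_0|+2|\theta_a|$&auxiliary\\
PHASE-SFL, hybrid&yes&no&$2|\theta_0|+|\theta_a|$&end-to-end, as in \eqref{eq:rate}\\
PHASE-SFL, client-only&no&no&$2|\theta_0|+2|\theta_a|$&end-to-end, as in \eqref{eq:rate}\\\hline
\end{tabular}
\end{table}

\section{Conclusion}
For analytic, stable servers, a forward-only client can optimize the end-to-end loss through an auxiliary network whose size is logarithmic in the accuracy, and this size is optimal in the worst case among networks built from server units. The reason is that a random phase makes dropout unbiased through nonlinear layers. Our guarantees concern stationarity rather than test accuracy, and we report no experiments. It remains open to analyze sequential local updates that reuse one auxiliary network, and to find out how many units phase dropout needs on trained Transformers.

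\appendices
\section{Proofs of Theorems}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:exact}}
(a) The case $p=1$ is trivial. For $p<1$, we have $p=2/(R+1)$ and $1-p=(R-1)/(R+1)$. Since $(R+1)^2-|Re^{\ii\varphi}-1|^2=2R(1+\cos\varphi)$, the density \eqref{eq:density} multiplied by $p$ equals
\[
\frac1{2\pi}\Big(\frac{R^2-1}{|Re^{\ii\varphi}-1|^2}-(1-p)\Big).
\]
The first term in the bracket is the Poisson kernel of the disc $|w|<R$ at the point $1$. The Poisson formula and the mean value property give
\[
\E\psi(W)=(1-p)\psi(0)+\psi(1)-(1-p)\psi(0)=\psi(1).
\]
The case $\psi=1$ confirms that \eqref{eq:density} is a probability density.

(b) The value $\ell(y_D;\xi)$ is entire in $w$, and by the chain rule so is its gradient in $\theta$. Apply (a) to one multiplier at a time, and take real parts.

(c) Let $S>\operatorname{ess\,sup}|W'|$. Then $S>1$, because $\E W'=1$. The function $\psi(w)=(S-w)/(S+w)$ has positive real part on $|w|<S$, and its power series converges uniformly on the range of $W'$. Hence
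\[
1-p=(1-p)\psi(0)\le\re\,\E\psi(W')=\psi(1)=\frac{S-1}{S+1},
\]
so $S\ge2/p-1$. If $W'$ is real, then $\E(W'-1)^2=0$ gives $W'=1$. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
We switch on the multipliers one at a time. By Theorem~\ref{thm:exact}(a), the activations, Jacobians and gradients of the network evolve as martingales while they remain in the region of analyticity. Concentration then shows that they are unlikely to leave it.

\subsubsection{Notation}
Fix $(\theta,\xi)$ and put $r=\rho/J$, so that $J\Lambda/r\le\Gamma$. A prime denotes the Jacobian in the activation. Let $R_k=2/p_k-1$. If $p_k<1$ and $|w|\le R_k$, then
\begin{equation}\label{eq:jump}
|w-1|\alpha_k\le\frac{2\alpha_k}{p_k}=\frac{2\Lambda}n\le\frac r{60J},
\end{equation}
where the last step uses $n\ge120\Gamma$. Also $\E|W_k-1|^2\le\E|W_k|^2=p_kR_k^2\le4/p_k$, and $W_k=1$ when $p_k=1$. Therefore
\begin{equation}\label{eq:var}
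\sum_k\alpha_k^2\,\E|W_k-1|^2\le4\Lambda^2/n .
\end{equation}

\emph{Network $k$} is \eqref{eq:aux} with the multipliers $w^k=(W_1,\dots,W_k,1,\dots,1)$. Thus network $0$ is the server and network $K$ is the auxiliary network. Let $Y_l^k$ be the activations of network $k$, and let $P_{a,b}^k$ be its Jacobian from layer $a$ to layer $b$ along these activations. Call network $k$ \emph{safe} if
\[
\|Y_l^k-z_l\|\le r/4\ \text{ for all } l,\qquad \|P^k_{a,b}\|\le3J\ \text{ for all } a\le b .
\]

\subsubsection{Preliminary Lemmas}
\begin{lemma}[\textbf{Cauchy estimates}]\label{lem:cauchy}
On the closure of $B_a(r/2)$, we have $\|\Phi_{a,b}'\|\le2J$, and $\Phi'_{a,b}$ is $(16J/r)$-Lipschitz. On the closure of $B_{l(k)-1}(r/2)$, we have $\|v_k'\|\le2\alpha_k/r$.
\end{lemma}
\begin{proof}
A holomorphic map bounded by $M$ on a ball of radius $s$ has derivative of norm at most $M/s$ at the center. By Assumption~\ref{as:stable}, $\Phi_{a,b}-z_b$ is holomorphic and bounded by $Jr$ on $B_a(r)$. This gives $\|\Phi'_{a,b}\|\le2J$ within distance $r/2$ of $z_a$, and $\|\Phi'_{a,b}\|\le4J$ on $B_a(3r/4)$. Applying the same estimate to $\Phi'_{a,b}$ with $s=r/4$ gives the Lipschitz constant. For $v_k$, use $M=\alpha_k$ and $s=r/2$.
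\end{proof}
In particular, network $0$ is safe.

\begin{lemma}[\textbf{Switching on one multiplier}]\label{lem:step}
Suppose that network $k-1$ is safe and $p_k<1$. Write $Y_b$ and $P_{a,b}$ for its activations and Jacobians. Let $Y_b(w)$ and $P_{a,b}(w)$ be the same quantities after the $k$-th multiplier is changed from $1$ to $w$. They are holomorphic near the disc $|w|\le R_k$. On that disc, with $e=|w-1|\alpha_k$,
\begin{align}
\|Y_b(w)-Y_b\|&\le2Je&&\text{for all }b,\label{eq:dy}\\
\|P_{a,b}(w)-P_{a,b}\|&\le60J^2e/r&&\text{if }a<l(k),\label{eq:dp}\\
\|P_{a,b}(w)\|&\le2J&&\text{if }a\ge l(k).\label{eq:top}
\end{align}
In particular, $\|Y_b(w)-z_b\|<r/2$ and $\|P_{a,b}(w)\|\le4J$ for all $a\le b$.
\end{lemma}
\begin{proof}
Let $l=l(k)$. Quantities with $b<l$ do not change. All multipliers above layer $l$ equal $1$, so
\[
Y_l(w)=Y_l+(w-1)v_k(Y_{l-1}),\qquad Y_b(w)=\Phi_{l,b}(Y_l(w))\quad(b\ge l).
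\]
By \eqref{eq:jump}, $Y_l(w)$ lies in $B_l(r/2)$. Lemma~\ref{lem:cauchy} gives \eqref{eq:dy}, and hence $\|Y_b(w)-z_b\|\le r/4+r/30<r/2$. If $a\ge l$, then $P_{a,b}(w)=\Phi'_{a,b}(Y_a(w))$, which gives \eqref{eq:top}. If $a<l\le b$, the chain rule gives
\[
P_{a,b}(w)=\Phi'_{l,b}(Y_l(w))\,\big[P_{a,l}+(w-1)\,v_k'(Y_{l-1})\,P_{a,l-1}\big].
\]
This differs from its value at $w=1$ by at most
\[
\frac{16Je}r\cdot3J+2J\cdot\frac{2e}r\cdot3J=\frac{60J^2e}r\le J .
\]
The displayed formulas also show holomorphy in $w$.
\end{proof}

\begin{lemma}[\textbf{Matrix Freedman inequality} {\cite[Corollary 1.3]{tropp}}]\label{lem:freedman}
Let $X_1,\dots,X_K$ be martingale differences with values in $\C^{d_1\times d_2}$. Suppose that $\|X_k\|\le M$ and $\sum_k\E[\|X_k\|^2\mid\text{past}]\le s^2$ almost surely. Then
\[
\PP\Big(\Big\|\sum_kX_k\Big\|\ge1\Big)\le(d_1+d_2)\exp\Big(-\frac1{2s^2+2M/3}\Big).
\]
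\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:size}}
Let $\tau$ be the index of the first unsafe network, or $K$ if there is none. The event $\{\tau\ge k\}$ depends only on $W_1,\dots,W_{k-1}$. On this event, Lemma~\ref{lem:step} applies, unless $p_k=1$, in which case networks $k$ and $k-1$ coincide.

\emph{Unbiasedness.} For $k\le\tau$, the complex loss $\ell(Y_D^k)$ has gradient $g^k$ in $\theta$, with blocks
\[
(g_0^k)^\top=\nabla\ell(Y^k_D)^\top P^k_{0,D}\,\frac{\partial\phi}{\partial\theta_0},\qquad
(g_j^k)^\top=w_j^k\,\nabla\ell(Y^k_D)^\top P^k_{l(j),D}\,\frac{\partial v_j}{\partial\theta_j}\big(Y^k_{l(j)-1}\big).
\]
By Lemma~\ref{lem:step} and Assumption~\ref{as:analytic}, these expressions and $\ell(Y^k_D)$ are holomorphic in $W_k$ near its disc. At $W_k=1$ they take their values in network $k-1$. By Theorem~\ref{thm:exact}(a), they are martingales when stopped at $\tau$. The same holds for $Y_b^k$ and $P^k_{a,b}$.

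Define $A^*=\re\,\ell(Y_D^\tau)$ and $g^*=\re\,g^\tau$. Their means are the values in network $0$, namely $F$ and $\nabla_\theta F$. Lemma~\ref{lem:step} gives
\[
\|g_0^*\|\le4JG_\ell\beta_0,\qquad \|g_j^*\|\le4JG_\ell\beta_j|w_j^\tau| .
\]
Since $\{\tau\ge j\}$ is independent of $W_j$,
\[
\E|w_j^\tau|^2=\PP(\tau<j)+\PP(\tau\ge j)\,\E|W_j|^2\le4/p_j .
\]
This proves \eqref{eq:ideal}. If all the networks are safe, then $\tau=K$, so $A^*=A_W$ and $g^*=\nabla_\theta A_W$.

\emph{Probability of an unsafe network.} Consider the sums
\[
\frac4r\sum_{k\le\tau}\big(Y_b^k-Y_b^{k-1}\big)\quad(1\le b\le D),\qquad
\frac1J\sum_{k\le\tau,\ l(k)>a}\big(P_{a,b}^k-P_{a,b}^{k-1}\big)\quad(0\le a<b\le D).
\]
There are at most $2D^2$ of them. If network $\tau$ is unsafe, one of them has norm greater than $1$. This is immediate when an activation is at fault. For a Jacobian, note that $\|P^k_{a,b}\|\le2J$ for $k=0$, and by \eqref{eq:top} for every $k\le\tau$ with $l(k)\le a$. So $\|P^\tau_{a,b}\|>3J$ requires the later increments to add up to norm greater than $J$.

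Each sum consists of martingale differences. By \eqref{eq:dy} and \eqref{eq:dp}, its $k$-th term has norm at most $(60J/r)\,\alpha_k|W_k-1|$. By \eqref{eq:jump} and \eqref{eq:var}, Lemma~\ref{lem:freedman} applies with
\[
M=120\Gamma/n,\qquad s^2=14400\Gamma^2/n,\qquad d_1+d_2\le2q .
\]
Hence an unsafe network occurs with probability at most $4qD^2\exp(-n/(3\cdot10^4\Gamma^2))$.

Finally, the number of survivors is a sum of independent indicators with total mean at most $n$. By Chernoff's bound it exceeds $2n$ with probability at most $e^{-n/3}$. Under \eqref{eq:n}, the two failure probabilities add up to at most $\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}}
Condition on $\theta^t$.

\emph{One probe.} Let $X=cu$ be a probe of client $i$. Let $\mathcal E$ be the event of Theorem~\ref{thm:size}, which is determined by $(W,\xi)$. Let $g$ be the restriction of $g^*$ to the blocks in $\mathcal Z$, so that $\E\|g\|^2\le G_z^2$. We write $\E_u$ for expectation given $(W,\xi)$.

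On $\mathcal E$, the vector $g$ vanishes on the dropped units, and $c$ is the clipped value of $\langle g,u\rangle$. Gaussian integration by parts gives $\E_uX=g\,\PP_u(|\langle g,u\rangle|\le\lambda)$. By Markov's inequality, $\|\E_uX-g\|\le\|g\|^2/\lambda$ there. On any event, Cauchy--Schwarz in each fixed direction gives $\|\E_uX\|^2\le\E_uc^2\le\lambda^2$. Hence
\begin{equation}\label{eq:bias}
\|\E X-\E g\|\le\frac{G_z^2}\lambda+\lambda\delta+\E\big[\|g\|\mathbf 1_{\mathcal E^c}\big]\le3G_z\sqrt\delta ,
\end{equation}
and
\begin{equation}\label{eq:m1}
\E\|\E_uX\|^2\le\E c^2\le G_z^2+\lambda^2\delta=2G_z^2 .
\end{equation}
Let $H'$ be the principal submatrix of $H$ on the perturbed coordinates, so that $\operatorname{tr}H'\le\kappa L$. On $\mathcal E$, the Gaussian fourth moment formula gives
\[
\E_u[X^\top HX]\le\E_u\big[\langle g,u\rangle^2u^\top Hu\big]=\|g\|^2\operatorname{tr}H'+2g^\top Hg\le(\kappa+2)L\|g\|^2 .
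\]
Off $\mathcal E$, the left side is at most $\lambda^2\kappa L$. Therefore
\begin{equation}\label{eq:m2}
\E[X^\top HX]\le(2\kappa+2)LG_z^2\le4\kappa LG_z^2 .
\end{equation}

\emph{One round.} Let $\hat g=\frac1N\sum_i(\hat g_i+\hat g_i^{\,s})$ and $m=\E\hat g$. The server gradients are unbiased, and they have norm at most $G_s$ by Lemma~\ref{lem:cauchy}. So \eqref{eq:ideal} and \eqref{eq:bias} give $\|m-\nabla f(\theta^t)\|^2\le9G_z^2\delta$.

The $2N$ vectors $\hat g_i$ and $\hat g_i^{\,s}$ are independent. The $h$ probes of one client are independent given its multipliers. The law of total variance, Jensen's inequality, \eqref{eq:m1} and \eqref{eq:m2} yield
\[
\E\big[(\hat g-m)^\top H(\hat g-m)\big]\le\frac1N\Big(2LG_z^2+\frac{4\kappa LG_z^2}h+LG_s^2\Big)=\frac{L\sigma^2}N .
\]
By Assumption~\ref{as:rank} and $\eta L\le1$,
\begin{align*}
\E f(\theta^{t+1})-f(\theta^t)&\le-\eta\langle\nabla f(\theta^t),m\rangle+\frac\eta2\|m\|^2+\frac{\eta^2L\sigma^2}{2N}\\
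&=-\frac\eta2\|\nabla f(\theta^t)\|^2+\frac\eta2\|m-\nabla f(\theta^t)\|^2+\frac{\eta^2L\sigma^2}{2N}.
\end{align*}
Take full expectations and sum over $t$. The left side of \eqref{eq:rate} is then at most
\[
\frac{2\Delta}{\eta T}+\frac{\eta L\sigma^2}N+9G_z^2\delta .
\]
Substituting $\eta$ proves \eqref{eq:rate}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\subsubsection{Part (a)}
The mean of an estimator that reads few units is a polynomial of slow growth. We show that such a polynomial cannot follow a function with a nearby pole.

Take $z_0=\theta_0=0$ and one residual layer with $K\ge\Gamma^2/\varepsilon^2$ constant units $v_k=\Gamma\theta_k/K$, where $\theta_k\in\{\pm1\}$. Let $\ell(z)=\log(1+e^{-z})$, so that $\ell'(z)=-1/(1+e^z)$ has modulus at most $1$ for $|\operatorname{Im}z|<1$. The assumptions hold with $\rho=J=1$ and $\Lambda=\Gamma$. The gradient to be estimated is $\ell'(\Gamma\bar\theta)$, where $\bar\theta$ is the average of $\theta_1,\dots,\theta_K$.

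Draw the $\theta_k$ independently with mean $m\in[-1,1]$. The successive new answers that the procedure reads are independent signs of mean $m$. Pad them with dummy signs to a vector $s\in\{\pm1\}^n$, and let $x(s)$ be the mean output given these answers. Then $\E X=P(m)$, where
\[
P(\zeta)=2^{-n}\sum_sx(s)\prod_{j=1}^n(1+\zeta s_j).
\]
The second moment bound at $m=0$ gives $2^{-n}\sum_sx(s)^2\le V$. By Cauchy--Schwarz,
\begin{equation}\label{eq:growth}
|P(\zeta)|\le\sqrt V\,(1+|\zeta|^2)^{n/2}\le\sqrt V\,e^{n|\zeta|^2/2}\qquad(\zeta\in\C).
\end{equation}
Since $\ell'$ is $1$-Lipschitz on $\R$, we also have $|P(m)-\ell'(\Gamma m)|\le\varepsilon+\Gamma/\sqrt K\le2\varepsilon$ on $[-1,1]$.

The entire function $Q(z)=1+(1+e^z)P(z/\Gamma)$ therefore satisfies $|Q|\le8\varepsilon$ on $[-1,1]$, whereas $Q(\ii\pi)=1$. Let $M(t)$ be the maximum of $|Q((w+w^{-1})/2)|$ over $|w|=t$, and set $t=\pi+\sqrt{\pi^2+1}$. The map $w\mapsto(w+w^{-1})/2$ sends the unit circle onto $[-1,1]$ and the point $\ii t$ to $\ii\pi$. It sends the circle $|w|=t^2$ into the disc of radius $2\pi^2+1<21$. Hadamard's three-circles theorem and \eqref{eq:growth} give
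\[
1\le M(t)^2\le M(1)M(t^2)\le8\varepsilon\cdot2e^{21}\sqrt V\,e^{221n/\Gamma^2}\le\varepsilon\sqrt V\,e^{24+221n/\Gamma^2}.
\]
Taking logarithms proves (a).

\subsubsection{Part (b)}
We store $K$ arbitrary gradients in a stable server of strength $\mathcal O(\sqrt K)$, and then use a standard counting argument for compression (compare \cite{safaryan}).

Let $d=q-2$ and $g_1,\dots,g_K\in\{\pm d^{-1/2}\}^d$. With $\cas=\cos+\sin$, the Hartley matrix $(K^{-1/2}\cas(2\pi jk/K))_{j,k}$ is symmetric and orthogonal. Put
\[
\theta_k=K^{-1/2}\sum_{j=1}^K\cas(2\pi jk/K)\,g_j .
\]
Then $\sum_k\|\theta_k\|^2=K$ and $\sum_k\|\theta_k\|\le K$. Write an activation as $(x,t,y)\in\C\times\C^d\times\C$. For a large number $S$, take one residual layer with the units
\[
v_k(x,t,y)=\Big(0,\ 0,\ K^{-1/2}\cas\Big(\frac{2\pi kx}{SK}\Big)\,\theta_k^\top t\Big),
\]
and the loss $\ell=y$. On sample $j\in\{1,\dots,K\}$, the client outputs $(Sj,\theta_0,0)$. At $\theta_0=0$ we have $z_1=z_0$, and inverting the Hartley transform shows that $\nabla_{\theta_0}F=g_j$.

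Choose $S$ so large that, for $|x-Sj|<3$, each $\cas$ factor is within $K^{-1/2}/2$ of its value at $x=Sj$. In particular, it has modulus at most $2$. On $B_0(3)$,
\[
\|v_k\|\le6\|\theta_k\|/\sqrt K\le\alpha_k:=3(1+\|\theta_k\|^2)/\sqrt K ,
\]
so $\Lambda=6\sqrt K$. On $B_0(1)$ we have $\|\sum_kv_k\|\le\frac32\|t\|$, so the layer maps $B_0(1)$ into $B_1(3)$. Thus the assumptions hold with $\rho=J=3$ and $\Gamma=18\sqrt K$.

Now let $g=(g_1,\dots,g_K)$ be uniformly random, and let $X=(X_1,\dots,X_K)$. The hypotheses give $\E\langle X,g\rangle\ge K/2$ and $\E\|X\|^2\le KV$. For a fixed unit vector $a$, the variable $\langle a,g\rangle$ is sub-Gaussian with variance proxy $1/d$, so $\E\exp(d\langle a,g\rangle^2/4)\le\sqrt2$. Once the randomness of the protocol is fixed, the direction of $X$ takes at most $2^B$ values $a$. Jensen's inequality then gives
\[
\E\max_a\langle a,g\rangle^2\le\frac4d\log\big(2^B\sqrt2\big)\le\frac{3(B+1)}d .
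\]
By Cauchy--Schwarz, $K^2/4\le KV\cdot3(B+1)/d$. Hence $B+1\ge Kd/(12V)$, and $K=\Gamma^2/324$ proves (b). \qed

\section{An Example for the Analyticity and Stability Assumptions}\label{app:example}
Distribute $K$ neurons in any way among $D$ residual layers, with
\[
v_k(z)=K^{-1}a_k\tanh(b_k^\top z+c_k),\qquad\|a_k\|,\|b_k\|\le1 .
\]
The norm constraints hold for all parameter values if $a_k$ and $b_k$ are parametrized as $x/\sqrt{1+\|x\|^2}$. Let $\ell$ be the logistic loss of one coordinate, and let the client-side model be continuously differentiable with bounded output and bounded Jacobian.

On the strip $|\operatorname{Im}x|<\pi/4$, we have $|\tanh x|\le1$ and $|\tanh'x|\le2$. So Assumption~\ref{as:analytic} holds with $\rho=\pi/4$, $\alpha_k=1/K$, $\Lambda=G_\ell=1$ and $\beta_k=\mathcal O(1/K)$. A layer with $m$ neurons is $(1+2m/K)$-Lipschitz on its ball, and the product of these constants is at most $e^2$. Hence Assumption~\ref{as:stable} holds with $J=e^2$, and
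\[
\Gamma=4e^4/\pi<70
\]
for every depth, width and activation dimension.

In this parametrization the server-side gradient is automatically small for large $K$. The informative choice divides the parameters of each unit by $\sqrt K$, so that $\beta_k=\mathcal O(K^{-1/2})$. Then $G_z$ and $G_s$ are $\mathcal O(1)$ in hybrid mode, while $G_z^2=\mathcal O(1+K/n)$ in client-only mode.

\end{document}
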